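# Independence of Counterexample Bounds in Finite-Memory Inductive Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In counterexample-guided inductive synthesis (CEGIS), a learner receives positive examples and submits candidate programs to a verifier. Jha and Seshia compared four verifiers. Their central result is that, for finite-memory learners, arbitrary counterexamples and counterexamples bounded by the largest positive example are incomparable. We allow the bound to be any computable nondecreasing function of the largest example, and we determine every inclusion between the resulting classes of indexed families. When candidates must belong to the family, any two essentially different bounds that tend to infinity are incomparable. More strongly, such bounds are independent: a family can be built that is synthesizable with exactly a prescribed subset of them. Minimal counterexamples are then strictly stronger than arbitrary ones. When arbitrary decidable candidates are allowed, there is a sharp threshold. Enlarging such a bound preserves synthesis power exactly when the new verifier eventually looks at least one position past the largest example. We also characterize synthesis with infinite memory for every bound.

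## 1 Introduction

Many program synthesizers alternate between a learner, which generalizes from examples, and a verifier, which searches for errors in the learner's candidate [12]. The search is often cut off at some depth. That depth may be fixed in advance, or it may grow with the correct behaviors observed so far. Whoever builds the synthesizer chooses the depth, and so it matters how this choice affects what can be synthesized.

Jha and Seshia [9] posed this question for indexed families of recursive languages. They considered arbitrary, minimal, constant-bounded and positive-bounded counterexamples. For learners with finite memory, they state that

$$\mathtt{cbcegis}\subsetneq\mathtt{cegis}=\mathtt{mincegis},$$

and that $\mathtt{pbcegis}$ is incomparable with both $\mathtt{cegis}$ and $\mathtt{cbcegis}$.

We study the whole range of verifiers to which these four belong. The synthesis engines we consider vary in three ways.

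1. *Depth of the search.* If the largest example seen is $m$, the verifier searches below $f(m)$. Constant, positive-bounded and unrestricted search correspond to $f=B$, $f(m)=m$ and $f=\infty$.
2. *Choice of counterexample.* The verifier returns either an arbitrary counterexample in this range or the least one.
3. *Admissible candidates.* The definitions in [9] require candidates to be members of the family. Some of the proofs there submit other sets, such as singletons. We call the two kinds of learner *proper* and *crafted*. They lead to different answers, so we treat both.

Our contributions are the following.

- **Independence (Theorem 4.1).** Take finitely many bounds that tend to infinity and whose search ranges are pairwise different at infinitely many $m$. For each one, prescribe whether proper finite-memory synthesis should succeed, succeed only with minimal counterexamples, or fail. Some family realizes the prescription. For example, one family is synthesizable by searching $k$ positions past the largest example, for $k\le 1000$, exactly when $k$ is prime. The incomparability of $\mathtt{pbcegis}$ and $\mathtt{cegis}$ is a special case with two bounds.
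- **All inclusions for proper learners (Theorem 4.4).** In particular $\mathtt{cegis}\subsetneq\mathtt{mincegis}$, and the classes $\mathtt{cegis}$, $\mathtt{pbcegis}$ and $\mathtt{cbcegis}$ are pairwise incomparable.
- **All inclusions for crafted learners (Theorem 4.7).** Monotonicity in the bound returns exactly at $m+2$.
- **Infinite memory (Theorem 4.10).** We characterize the identifiable families for every bound.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 contains the results and proofs, and ends with a comparison with the statements of [9]. Section 5 lists open problems.

## 2 Background and Related Work

### 2.1 Learning of Formal Languages

Identification in the limit is due to Gold [3]. Angluin [1] characterized the indexed families identifiable from positive examples by means of tell-tale sets. Our infinite-memory result adapts her proof, together with the locking sequences of Blum and Blum [2]. Our finite-memory learners are the iterative learners of Wiehagen [13] and of Lange and Zeugmann [11]. Kleinberg et al. [10] have recently studied related memory restrictions for generation and identification without a verifier.

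### 2.2 Learning from Counterexamples

The closest work, besides [9] and its preliminary version [8], is that of Jain and Kinber. They introduced arbitrary, least and positive-bounded counterexamples for learners with infinite memory [5]. To our knowledge, the idea of bounding counterexamples by a function of the largest example also originates there.

For iterative learners with unrestricted hypotheses, they proved in [4] that least and arbitrary counterexamples are equally powerful. They also proved that bounded counterexamples can help where arbitrary ones do not. The same paper shows that every indexed family is iteratively learnable from arbitrary counterexamples, but not always with hypotheses from the family. Thus their advantage of bounded counterexamples does not occur on indexed families. Later papers treat learners with additional information [6] and automatic learners [7].

We use an idea from [4] that also appears in [9]: the silence of a bounded verifier reveals something about examples the learner has forgotten. We also use the standard method of extending a language until an iterative learner ignores an example. The new ingredient in Theorem 4.1 is a family in which the ignored example is fatal for one chosen verifier only. Deeper verifiers prevent its loss, and shallower verifiers allow it to be recovered.

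## 3 Analysis of Bounded Verifiers: Preliminaries

### 3.1 Basic Notation

Intervals are subsets of $\mathbb N$. An *indexed family* $\mathcal L$ is a set of nonempty subsets of $\mathbb N$ that has an *indexing*. This is a list $H_0,H_1,\dots$ of exactly its members, with repetitions allowed, such that $x\in H_h$ is decidable from $(h,x)$.

A *transcript* for $L$ is an infinite sequence over $\mathbb N\cup\{\bot\}$ whose numerical entries, the *examples*, form $L$. The symbol $\bot$ is a pause and may occur anywhere. Our results hold whether or not examples may repeat: our learners tolerate repetitions, and our lower bounds use none.

### 3.2 CEGIS Definitions

**Definition 3.1.** A *bound* is a computable nondecreasing function $f:\mathbb N\to\mathbb N\cup\{\infty\}$. It is *capped* if $\sup f<\infty$, and *uncapped* otherwise.

Let $L$ be the target, and let $m$ be the largest example read so far, or $0$ if there is none. A number is *visible* if it is less than $f(m)$. Given a candidate $H$, the verifier $(f,\mathrm{arb})$ returns any visible element of $H\setminus L$, and the verifier $(f,\min)$ returns the least one. Both return $\bot$ if there is none.

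An example is never a counterexample, so bounds are compared as follows.

**Definition 3.2.** The *window* of $f$ at $m$ is $W_f(m)=\{z<f(m):z\ne m\}$. We write $f\preceq g$ if $W_f(m)\subseteq W_g(m)$ for all but finitely many $m$. We write $f\approx g$ if $f\preceq g$ and $g\preceq f$.

For capped $f$, the relation $f\preceq g$ just means $\sup f\le\sup g$.

**Definition 3.3.** A *learner* has states coded by natural numbers and a partial computable transition function $\delta$. Each state effectively specifies a candidate and is either *reading* or *holding*. The initial state is reading.

In a round that starts in state $q$, let $x$ be the next transcript entry if $q$ is reading, and let $x=\bot$ if $q$ is holding. The verifier then gives an answer $y$ for the candidate of $q$, with $x$ counted as read. The next state is $\delta(q,x,y)$.

The learner *identifies* $\mathcal L$ if the following holds for every $L\in\mathcal L$, every transcript for $L$ and all legal answers: the run is infinite, it reads the whole transcript, and its candidate index converges to an index of $L$. The learner has *finite memory* if its state also converges in these runs.

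Holding states allow several verifier calls between two examples, as in the proofs in [9]. Any auxiliary information is part of the state.

**Definition 3.4.** A learner is *proper* if it names its candidates in some indexing of $\mathcal L$ of its own choice. It is *crafted* if it may propose any decidable set, given by a decision procedure. A proper learner is *strict* if it never holds, and each of its candidates contains all earlier examples and no earlier counterexample.

Once its state is padded into the index of its candidate, a strict finite-memory learner has the form $L_{n+1}=\mathtt{learn}(L_n,\tau(n),\mathtt{cex}(n))$ required in [9].

For $a\in\{\mathrm{arb},\min\}$, let $\mathtt{fin}(f,a)$ be the class of indexed families identified by a proper finite-memory learner with verifier $(f,a)$. Let $\mathtt{fin}^*(f,a)$ be the corresponding class for crafted learners. Clearly $\mathtt{fin}(f,\mathrm{arb})\subseteq\mathtt{fin}(f,\min)$. The four classes of [9] are

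$$\mathtt{cegis}=\mathtt{fin}(\infty,\mathrm{arb}),\qquad \mathtt{mincegis}=\mathtt{fin}(\infty,\min),$$
$$\mathtt{pbcegis}=\mathtt{fin}(\mathrm{id},\mathrm{arb}),\qquad \mathtt{cbcegis}=\bigcup_{B\in\mathbb N}\mathtt{fin}(B,\mathrm{arb}),$$

or their starred versions if crafted candidates are allowed.

**Lemma 3.1.** *Fix $m_0\ge1$. In constructing a proper or crafted finite-memory learner, we may assume that the transcript begins with an example that is at least $m_0$.*

**Proof.** Store the examples until some $x\ge m_0$ is read. Meanwhile, use a finite table to propose the stored set whenever it is a member of the family. This identifies the targets contained in $[0,m_0)$.

Once $x$ arrives, use holding rounds to act as if the transcript had begun with $x$, followed by the stored examples. Then continue with the real transcript. From this point on, the real and the rearranged transcripts have the same largest example, so the same answers are legal. ∎

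## 4 Analysis of Bounded Verifiers: Results

### 4.1 Finite Memory Synthesis with Proper Candidates

#### 4.1.1 Independence of Different Bounds

**Theorem 4.1.** *Let $f_1,\dots,f_n$ be uncapped bounds such that $W_{f_1}(m),\dots,W_{f_n}(m)$ are pairwise distinct for infinitely many $m$. For all $I\subseteq J\subseteq\{1,\dots,n\}$ there is an indexed family $\mathcal L$ such that*

$$\mathcal L\in\mathtt{fin}(f_i,\mathrm{arb})\iff i\in I,\qquad \mathcal L\in\mathtt{fin}(f_i,\min)\iff i\in J .$$

*The learners for minimal counterexamples can be taken strict. If $I=J$, so can those for arbitrary counterexamples.*

If $I=\{1,\dots,n\}$, a family with one member suffices, so assume otherwise. We first construct $\mathcal L$. Lemma 4.2 then proves the negative statements, and Lemma 4.3 proves the positive ones.

**Cells.** Write $W_i$ for $W_{f_i}$. Windows at the same $m$ are nested. After renumbering, therefore, the decidable set

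$$R=\{m: W_1(m)\subsetneq\dots\subsetneq W_n(m)\}$$

is infinite. Put $\Gamma_{-1}=\{0,1\}$. For $k\ge0$, computably choose a *cell*

$$\Gamma_k=\{m_k,\ p_{k,0},\dots,p_{k,n-1},\ v_k,\ w_k\}$$

of distinct numbers. Here $m_k\in R$ and $p_{k,0}\in W_1(m_k)$. For $i\ge1$ we take $p_{k,i}\in W_{i+1}(m_k)\setminus W_i(m_k)$. The numbers $v_k,w_k$ exceed the rest of the cell. For each $i$ we also require two conditions.

- **(C1)** If $z\in\Gamma_k$, $z'\in\Gamma_l$ and $-1\le k<l$, then $z<z'$ and $z<f_i(z')$.
- **(C2)** Either $f_i=\infty$ on all of $\Gamma_0,\Gamma_1,\dots$, or $f_i(z)\le z'$ for all such pairs $z,z'$.

These conditions only ask that each new cell lie above a computable threshold $t$. This can be arranged by taking $p_{k,0}=t+1$ and choosing $m_k\in R$ with $m_k>t+1$ and $f_1(m_k)>t+1$.

**Blocks.** Enumerate all pairs $(M,j)$, where $j\notin I$ and $M$ consists of programs for a learner and for its indexing. These programs may be partial. The $e$-th pair is handled by *block* $e$.

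Put $Z=\{0\}$ if $j\in J$, and $Z=\emptyset$ otherwise. The *tag* of the block is $T_e=\{v_0,\dots,v_{e-1},w_e\}$. Put

$$A_0=T_e\cup\{m_{e+1}\},\qquad D_0=(\Gamma_{-1}\cup\dots\cup\Gamma_e)\setminus(T_e\cup Z).$$

To *answer from* a finite set $D$ means to answer a candidate $H$ with $\min(H\cap D)$, or with $\bot$ if $H\cap D=\emptyset$.

The procedure for block $e$ simulates a *main run* of $M$. It feeds $M$ the set $A_0$, beginning with $m_{e+1}$, and answers from $D_0$. It continues until $M$ has read all of $A_0$ and is in a reading state $q_0$. Then it performs the following stages $s=0,1,\dots$.

1. Let $\Gamma_k$ be the first cell above $A_s$, and call it the *marker cell* of stage $s$. Stop if some candidate of the main run so far, including that of $q_s$, avoids $D_s$ but meets $\Gamma_k$.

2. Put $c_s=m_k$ and $u_s=p_{k,j-1}$. Add to the block the languages
$$C_s=A_s\cup Z\cup\{c_s\},\qquad Q^v_s=C_s\cup\{u_s,v_k\}\cup X_s,\qquad Q^w_s=C_s\cup\{u_s,w_k\}\cup X_s .$$
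Here $X_s=\{x_s\}$ if step 4 ever defines $x_s$, and $X_s=\emptyset$ otherwise.

3. Simulate a separate *test run* from $q_s$. Feed it $c_s$, then $Z$, then $\bot,\bot,\dots$, and answer from $D_s\cup\{u_s\}$. After $c_s$ and $Z$ have been read, wait for a round in which $M$ is in a reading state $r_s$, receives $(\bot,\bot)$, stays in $r_s$, and has a candidate $G_s$ containing $c_s$.

4. Choose $l>k$ greater than the number of computation steps used so far. Put $x_s=m_l$. Put $Y_s=\{p_{l,j}\}$ if $j<n$, and $Y_s=\emptyset$ if $j=n$. Put
$$A_{s+1}=A_s\cup\{x_s\}\cup Y_s,\qquad D_{s+1}=D_s\cup\Gamma_k .$$

5. Feed $x_s$ to the main run, now answering from $D_{s+1}$.
   - If $M$ stays in $q_s$, add $C'_s=C_s\cup\{x_s\}$ to the block provided that $x_s\notin G_s$. Stop whether or not it is added.
   - Otherwise, feed $Y_s$ to the main run, continue until $M$ is in a reading state $q_{s+1}$, and begin stage $s+1$.

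Any of these simulations may run forever. In all cases the block also contains $U_e$, the union of those $A_s$ that get defined.

**Language Family 1.** *$\mathcal L$ consists of $\{0,1\}$ and the languages of all blocks.*

If step 4 uses the cell $\Gamma_l$, this is discovered by running the procedure for $l$ steps. Hence $U_e$, $Q^v_s$ and $Q^w_s$ are uniformly decidable. Dovetailing the procedures gives an indexing of $\mathcal L$, in which we give $\{0,1\}$ index $0$.

Each language of block $e$ meets $\Gamma_0\cup\dots\cup\Gamma_e$ in exactly $T_e$. Consequently, a member of $\mathcal L$ contains $T_e$ if and only if it belongs to block $e$. Every other member meets $D_0$: it contains $1$, or $v_e$, or some $w_{e'}$ with $e'<e$.

**Lemma 4.2.** *If $j\notin J$, then $\mathcal L\notin\mathtt{fin}(f_j,\min)$. If $j\in J\setminus I$, then $\mathcal L\notin\mathtt{fin}(f_j,\mathrm{arb})$.*

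**Proof.** Suppose a proper finite-memory learner $M$ identifies $\mathcal L$ with the verifier in question. Let block $e$ handle $(M,j)$. All candidates of $M$ are members of $\mathcal L$.

*Counterexamples from $D_s$ are legal.* Let $L$ be a language of block $e$ that contains $A_s$ and avoids $D_s$. Let $H\in\mathcal L$ meet $D_s$. We claim that

$$\min(H\cap D_s)=\min\bigl(H\setminus(L\cup Z)\bigr).\tag{1}$$

If $H$ is outside block $e$, it meets $D_0$. Equation (1) follows because $D_0$ is the complement of $L\cup Z$ in $\Gamma_{-1}\cup\dots\cup\Gamma_e$. If $H$ is in block $e$, it was added at a stage before $s$. Then $H\subseteq A_s\cup Z\cup D_s$, and (1) again follows.

By (C1), all of $D_s$ is visible whenever the procedure answers from it. So the answer (1) is a legal counterexample for $L$, and it is the least one when $Z=\emptyset$.

*The main run is legal for $U_e$.* The procedure never stops in step 1. The offending candidate would avoid $D_0$ and so belong to block $e$. But after such a stop, no language of the block meets $\Gamma_k$.

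A candidate answered $\bot$ in the main run belongs to block $e$. It avoids the earlier marker cells because of that answer, and it avoids the later ones by step 1 and induction. Hence it equals $U_e$. Together with (1), this shows that the main run is legal for $U_e$.

Since $M$ identifies $U_e$, each simulated portion of the main run terminates. If there were infinitely many stages, $M$ would change state at every $x_s$ on a transcript for $U_e$. So there is a last stage $s$, and there are two cases.

*Case 1: the test run of stage $s$ never ends.* Then $U_e=A_s$. We check that the main run up to $q_s$, followed by the test run, is legal for the target $C_s$.

- Counterexamples taken from $D_0,\dots,D_s$ are covered by (1).
- The candidates $Q^v_s$ and $Q^w_s$ have least counterexample $u_s$, and $u_s<f_j(c_s)$.
- The candidates answered $\bot$ are $U_e$ or $C_s$, and both are subsets of $C_s$.

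So $M$ converges to a reading state with candidate $C_s$. This ends the test run, which is a contradiction.

*Case 2: the procedure stops in step 5.* The candidate $G_s$ avoids $D_s\cup\{u_s\}$ and contains $c_s$. So it is $C_s$, or it is $C'_s$ and $C'_s$ was added. The second option is impossible, because $C'_s$ is added only when $x_s\notin G_s$. Hence $G_s=C_s$, and $C'_s$ was added.

Now give $M$ the examples of the main run through $x_s$, then $c_s$, $Z$ and $\bot,\bot,\dots$. This is a transcript for $C'_s$. Use the answers of the main run and then those of the test run.

The counterexamples are legal as in Case 1. The answers $\bot$ are legal for $C_s$ and $C'_s$. They are also legal for $U_e$. Indeed, $U_e\setminus C'_s=Y_s$, and an element of $Y_s$ is at least $f_j(x_s)$, where $x_s=\max C'_s$.

After reading $x_s$, the learner is still in $q_s$. It therefore repeats the test run and stays in $r_s$ forever. Its final candidate is $C_s\neq C'_s$, which is a contradiction. ∎

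**Lemma 4.3.** *If $i\in I$, then $\mathcal L\in\mathtt{fin}(f_i,\mathrm{arb})$. If $i\in J$, then $\mathcal L\in\mathtt{fin}(f_i,\min)$. The learners are strict in the cases stated in Theorem 4.1.*

**Proof.** The learner never holds. It keeps a finite set $P$ of elements of the target and a finite set $N$ of counterexamples. A member of $\mathcal L$ *fits* if it contains $P$ and avoids $N$. Every example and counterexample is stored, except as stated in rule R2.

The learner for minimal counterexamples also puts $0$ into $P$ if it receives the answer $1$. This is sound, since $\{0,1\}$ is the only member containing $1$.

The candidate is given by the first rule that applies.

- **R1.** If $P$ contains no tag, propose the fitting member of least index.

Otherwise $P$ contains exactly one tag $T_e$. Let $j$ be the parameter of block $e$.

- **R2.** If $U_e$ fits, propose it. A round with entry in $U_e\cup\{\bot\}$ and answer $\bot$ leaves the state unchanged. We say that its example is *dropped*.
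- **R3.** If $P\subseteq U_e\cup\{0\}$, propose the fitting member of least index.

Otherwise $P$ meets the marker cell $\Gamma_k$ of exactly one stage $s$. The learner finds $s$ by running the block procedure. The target is then one of $C_s,C'_s,Q^v_s,Q^w_s$.

- **R4.** If $P\not\subseteq C_s$, propose the first of $Q^v_s,Q^w_s,C'_s$ that fits.
- **R5.** If $i\ge j$, propose $C_s$. If $i<j$, propose $Q^v_s$ for one round, $Q^w_s$ for one round, and $C_s$ thereafter. In the case $i<j$, as soon as $N$ has an element that is at least $u_s$, instead compute $x_s$, put it into $P$, and use R4.

*The rules are sound.* For a target added at stage $s$, all dropped examples lie in $A_s\cup\{x_s\}$. If $i<j$, then $f_i(c_s)\le u_s$. A counterexample that is at least $u_s$ therefore shows that some example above $c_s$ has been read. Under R5 we have $P\subseteq C_s$, so that example was dropped and must be $x_s$. Thus $x_s$ is defined and belongs to the target.

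It follows that the target always fits. In particular, R4 searches for $C'_s$ only when $C'_s$ is the target, so all searches terminate.

*Two observations.* Let the target $L$ be a language of stage $s$.

(a) If $0\in L$, the learner for minimal counterexamples never uses R2. It proposes $\{0,1\}$ until a counterexample or a nonzero example arrives. By (C1), the answer in that round is $1$. So $0$ is in $P$ by the time a tag is.

(b) If $x_s$ is dropped, then $i<j$. For $i>j$, the element of $Y_s\subseteq U_e\setminus L$ is visible when $x_s$ is read, so the answer is not $\bot$. For $i=j$, we have $j\in J\setminus I$, and (a) applies.

*Convergence.* On the target $\{0,1\}$, rule R1 applies forever. On the target $U_e$, rule R2 applies forever once the tag has been read.

Any other target is finite and belongs to some stage $s$. Its elements in the marker cell are never dropped. For $C_s$, rule R5 eventually applies forever and settles on $C_s$. For $Q^v_s$ or $Q^w_s$, the element $v_k$ or $w_k$ enters $P$, and R4 selects the target.

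For $C'_s$, the element $x_s$ enters $P$. If it was not stored directly, then (b) applies, and the trial of $Q^v_s$ in R5 returns $u_s$ or $v_k$. Since $x_s$ has been read, $u_s$ is visible. So each of $Q^v_s,Q^w_s$ is refuted when R4 proposes it, and R4 settles on $C'_s$.

In every case $P$ stabilizes and counterexamples cease. Hence the state converges.

*Strictness.* Every proposed candidate fits. For the trials in R5, this holds because all their elements outside $C_s$ are at least $u_s$. It remains to show that candidates contain the dropped examples. This is clear for $U_e$, $Q^v_s$, $Q^w_s$ and $C'_s$.

Rule R5 reaches $C_s$ only if $x_s$ was not dropped. Otherwise $i<j$ by (b), both $v_k$ and $w_k$ are visible, and the target lacks one of them. One of the two trials would then return a counterexample that is at least $u_s$.

Finally, suppose R3 is used after something was dropped. Rule R2 was not ended by the example $0$. For minimal counterexamples this follows from (a), and if $I=J$, no language of any block contains $0$.

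So $U_e$ was answered $\bot$ in one round and refuted in the next. The verifier's bound therefore grew. Hence $f_i$ is not identically $\infty$ on the cells, and the last example is a new maximum. The counterexample lies in $U_e\setminus A_s$, that is, in the cell of $x_s$ or a later cell. By (C2), the new maximum also lies in such a cell, so it is $x_s$. Thus $x_s\in P$, and every fitting member contains $A_s\cup\{x_s\}$. ∎

This completes the proof of Theorem 4.1.

#### 4.1.2 All Inclusions

Theorem 4.1 is the main step in the following classification.

**Theorem 4.4.** *The inclusion $\mathtt{fin}(f,a)\subseteq\mathtt{fin}(g,b)$ holds if and only if at least one of the following does:*

1. *$f$ is identically $0$;*
2. *$f$ is capped, $f\preceq g$, and either $b=\min$ or $g$ is capped;*
3. *$f\approx g$, and either $a=\mathrm{arb}$ or $b=\min$.*

We need two more separations. The first shows that a verifier which can report only the number $0$ may be more useful than any uncapped one.

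**Lemma 4.5.** *For every uncapped $g$, some family outside $\mathtt{fin}(g,\mathrm{arb})$ has a strict finite-memory learner with the constant bound $1$.*

**Proof.** Take Language Family 1 with $n=1$, $f_1=g$, $I=\emptyset$ and $J=\{1\}$. It lies outside $\mathtt{fin}(g,\mathrm{arb})$ by Lemma 4.2. Its only members without $0$ are the languages $U_e$.

With bound $1$, the first answer to $\{0,1\}$ is $\bot$ exactly when $0$ is in the target. In that case put $0$ into $P$. Then follow R1–R5 with $i=j$. Nothing is dropped unless the target is some $U_e$.

One change is needed, because the languages $Q^v_s$ and $Q^w_s$ can no longer be refuted. While $P=C_s\cup\{x_s\}$, propose $Q^v_s$ and simulate one more step of the block procedure in each round. Switch to $C'_s$ and end the simulation if that language is added. If the target is $C'_s$, this happens. If the target is $Q^v_s$ or $Q^w_s$, then $P$ eventually grows, the simulation is abandoned, and R4 selects the target. ∎

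**Lemma 4.6.** *If $f\not\preceq g$, then $\mathtt{fin}(f,\mathrm{arb})\not\subseteq\mathtt{fin}^*(g,\min)$. If $f$ is also uncapped, the separating family has a strict learner, and it cannot be identified with $(g,\min)$ even with infinite memory.*

**Proof.** First let $f$ be capped, so that $B=\sup f>\sup g$.

**Language Family 2.** *The set $[B,\infty)$ and all sets $\{B-1\}\cup F$ with $F\subseteq[B,\infty)$ finite.*

By Lemma 3.1, a learner with bound $f$ can test the candidate $\{B-1\}$ at the start. If it is refuted, the learner proposes $[B,\infty)$. Otherwise it stores all examples and proposes them together with $B-1$.

With $(g,\min)$, an answer depends only on the candidate and the largest example, since every member avoids $[0,\sup g)$. Suppose a finite-memory learner identifies the family. Choose $t$ such that $g(t)=\sup g$ and the learner has converged after reading $B,B+1,\dots,t$. It then has the same limit on the two transcripts

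$$B,\dots,t,\,B-1,\bot,\bot,\dots\qquad\text{and}\qquad B,\dots,t,t+1,\,B-1,\bot,\bot,\dots$$

These belong to different members, which is a contradiction.

Now let $f$ be uncapped. There are pairs $(a,b)$ with $b\in W_f(a)\setminus W_g(a)$ and both entries arbitrarily large. Computably choose such pairs $(a_k,b_k)$, each lying above all earlier ones. If $f$ takes the value $\infty$, choose them so that $f=\infty$ at all entries. Otherwise, make $a_k$ and $b_k$ exceed $f(0)$ and the values of $f$ at all earlier entries.

**Language Family 3.** *The set $E=\{a_k,b_k:k\in\mathbb N\}$ and the sets $F_k=\{a_r,b_r:r<k\}\cup\{a_k\}$.*

The learner proposes $E$ and stores nothing until the first counterexample. Starting with that round, it stores all examples and proposes the smallest $F_r$ containing them.

Let the target be $F_k$. If $f$ is finite-valued, the first counterexample arrives exactly when $a_k$ is first read. Otherwise, it arrives no later than the first example. In both cases the learner is strict and correct.

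On the other hand, each finite subset of $E$ lies in some $F_k$, and all elements of $E\setminus F_k$ are at least $g(a_k)=g(\max F_k)$. So the condition of Theorem 4.10 fails for $g$. That theorem is proved independently below. ∎

**Proof of Theorem 4.4.** For sufficiency, we simulate a learner for $(f,a)$ and use Lemma 3.1 to ignore small examples.

In case 1, always answer $\bot$. In case 3, pass the verifier's answers on unchanged.

In case 2, let $B=\sup f$. If $b=\min$, replace every answer that is at least $B$ by $\bot$. If $g$ is capped, let $B'=\sup g$, and fix one member for each of the finitely many sets $H\cap[0,B')$ with $H\in\mathcal L$. Test these members in holding rounds. The set $L\cap[0,B')$ is the union of the sets $H\cap[0,B')$ that received $\bot$. From it, compute all answers of $(f,\min)$.

For necessity, suppose none of the three cases holds. By Lemma 4.6 we may assume $f\preceq g$. Three possibilities remain.

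- *$f$ is uncapped and $g\not\preceq f$.* Apply Theorem 4.1 with $f_1=f$, $f_2=g$ and $I=J=\{1\}$.
- *$f$ is uncapped and $f\approx g$.* Then $a=\min$ and $b=\mathrm{arb}$. Theorem 4.1 with $n=1$ gives a family in $\mathtt{fin}(g,\min)\setminus\mathtt{fin}(g,\mathrm{arb})$. It lies in $\mathtt{fin}(f,\min)$ by case 3.
- *$f$ is capped.* Then $\sup f\ge1$, $g$ is uncapped and $b=\mathrm{arb}$. The family of Lemma 4.5 lies in $\mathtt{fin}(f,a)$ by case 2. ∎

### 4.2 Finite Memory Synthesis with Crafted Candidates

A crafted learner that receives a counterexample $y$ to $H$ can find the least one by testing $\{z\}$ for each $z\in H$ with $z\le y$. This is the argument of [9], and it works for every bound. We therefore write $\mathtt{fin}^*(f)$ for both kinds of counterexample.

Say that $g$ *looks ahead* if $g(m)\ge m+2$ for all but finitely many $m$.

**Theorem 4.7.** *The inclusion $\mathtt{fin}^*(f)\subseteq\mathtt{fin}^*(g)$ holds if and only if $f\preceq g$ and at least one of the following does: $f$ is capped, $f\approx g$, or $g$ looks ahead.*

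The condition $f\preceq g$ is necessary by Lemma 4.6. If $f$ is capped or $f\approx g$, the simulations in the proof of Theorem 4.4 apply with $b=\min$. The next two lemmas settle the remaining cases.

**Lemma 4.8.** *If $f\preceq g$ and $g$ looks ahead, then $\mathtt{fin}^*(f)\subseteq\mathtt{fin}^*(g)$.*

**Proof.** Suppose first that $g$ takes the value $\infty$, so that $g\approx\infty$. Then every indexed family is identifiable [4]. We include an argument that uses only decidable candidates. Propose the union of the stored examples and of those members already verified to be subsets of the target. When an example outside this union arrives, store it and test the next member of the indexing. The union only grows, stays inside the target, and contains all examples read. It stops changing at the latest when the target itself has been tested.

Now let $g$ be finite-valued, and let $M$ identify $\mathcal L$ with $(f,\min)$ and finite memory. Let $\delta$ be its transition function. The *canonical run* is the run of $M$ on $z_1,\bot,z_2,\bot,\dots$, where $z_1<z_2<\cdots$ lists the target $L$. If $L$ is finite, this transcript ends in pauses.

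Our learner keeps an example $x$, which is initially the first one. By Lemma 3.1 we may assume that $g(m)\ge m+2$ and $g(m)\ge f(m)$ for all $m\ge x$.

Let $m$ be the largest example read so far. Without knowing $m$, the learner can obtain the *view* $V=[0,g(m))\setminus L$ in finitely many holding rounds. It proposes $\mathbb N$ and removes the returned counterexamples one at a time until the answer is $\bot$.

The learner repeats three steps.

1. Obtain the view $V$. Put $u=\max(V\cup\{x\})$ and $K=[0,u]\setminus V$, so that $K=L\cap[0,u]$. Propose $K$ without changing state until an example outside $K$ is read. Make that example the new $x$.

2. Obtain the view again. It determines $L\cap[0,g(x))$. Compute the canonical run until $M$ has read $x$ and is in a reading state $q$, with candidate $H$. If $L\cap[0,x]\not\subseteq H$, return to step 1.

3. Propose $H$ in reading rounds. On an entry $y$, check the following conditions in order, and return to step 1 if one holds.
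   - (a) A counterexample is returned, or $y\notin H\cup\{\bot\}$.
   - (b) $\delta(q,z,\bot)\ne q$ for $z=\bot$ or for some $z\in H$ with $x<z\le y$.
   - (c) For the first time in this execution of step 3 we have $(x,y]\not\subseteq H$, and the least $z_0>x$ outside $H$ belongs to $L$. Membership is tested by proposing $\{z_0\}$ in a holding round.

   If $y=\bot$, the range $(x,y]$ is taken to be empty. If no condition holds, the state is unchanged, apart from one bit recording that the test in (c) has been made.

The values of $\delta$ in (b) are defined. When (a) does not hold, we have $H\cap[0,g(m))\subseteq L$. So each pair $(z,\bot)$ considered is a legal continuation of the simulated run.

Suppose $L$ is finite and $\max L$ was read before step 1 begins. Then $u=g(\max L)-1>\max L$, and so $K=L$. Since $K$ is an initial segment of $L$, this gives the following fact, which is clear for infinite $L$.

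> $(*)$ If $K\ne L$, then for each $w\in L$, some example that is at least $w$ and lies outside $K$ is read after step 1 begins.

In particular, if step 1 lasts forever, its candidate is correct.

Suppose step 3 lasts forever. The preceding step 1 ended, so $(*)$ applies. All examples read during that step were at most $x$. Hence, for each $w\in L$ with $w>x$, some example $y\ge w$ is read during step 3.

We claim that $L\subseteq H$. Suppose $w\in L\setminus H$. By step 2 we have $w>x$, and by (a) the number $w$ is not read during step 3. So $w$ was read before the preceding step 1 began. The view obtained there covered $[0,w]$ and had no element above $u$. Therefore $(u,w]\subseteq L$. Since $u<x<z_0\le w$, we get $z_0\in L$. Condition (c) then holds when the first example $y\ge z_0$ is read. This contradiction proves the claim.

By (a), $H$ has no counterexample below $f(w)$ for any $w\in L$. By (b) and the claim, the canonical run stays in $q$ forever. Since $M$ identifies $L$, we conclude that $H=L$.

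Finally, $x$ increases with each pass. If there were infinitely many passes, $L$ would be infinite. Eventually $x$ would lie beyond the point at which the canonical run converges. Then $H=L$, and no exit from step 2 or step 3 applies. So there are finitely many passes, and the learner converges correctly. ∎

**Lemma 4.9.** *Let $f$ be uncapped and $g\not\preceq f$. If $g$ does not look ahead, then $\mathtt{fin}^*(f)\not\subseteq\mathtt{fin}^*(g)$.*

**Proof.** We have $g(m)\le m+1$ for infinitely many $m$, so $g$ is finite-valued. Computably choose numbers $c_0<a_0<b_0<c_1<a_1<b_1<\cdots$ and $u_k\in W_g(a_k)\setminus W_f(a_k)$ such that

$$f(a_k)>c_k,\qquad b_k>g(a_k),\qquad f(b_k)>u_k,\qquad g(b_k)\le b_k+1 .$$

**Language Family 4.** *The set $E=\bigcup_k\bigl(\{a_k\}\cup[g(a_k),b_k]\bigr)$ and the sets*

$$F_k=(E\cap[0,a_k])\cup\{c_k\},\qquad F'_k=(E\cap[0,b_k])\cup\{c_k\}.$$

We have $c_k<u_k<g(a_k)$ and $u_k\ne a_k$. Hence $c_k\notin E$, and no member contains $u_k$.

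A learner with bound $f$ proposes $E$ until it reads some $c_k$, and then tests $\{u_k\}$. A counterexample shows that an example above $a_k$ has been read, so the target is $F'_k$. The answer $\bot$ shows that $b_k$ has not been read. In that case the learner proposes $F_k$, and it switches to $F'_k$ if an example above $a_k$ arrives.

Now suppose $M$ identifies the family with $(g,\min)$ and finite memory. On the increasing transcript for $E$, it reaches its final state $q$ when the largest example is some $m$. Choose $k$ with $c_k>\max(m,g(m))$.

Present each of $F_k$ and $F'_k$ by listing its part in $E$ in increasing order, followed by $c_k,\bot,\bot,\dots$. Both targets agree with $E$ below $c_k$, so both runs reach $q$. The elements of $E\setminus F_k$ are at least $g(a_k)$, and those of $E\setminus F'_k$ are at least $g(b_k)$. So $E$ is not refuted, and both runs are still in $q$ when $c_k$ arrives.

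From then on the entries are identical. We have $F'_k\setminus F_k\subseteq[g(a_k),b_k]\subseteq F'_k$ and $g(b_k)\le b_k+1$. Therefore

$$[0,g(a_k))\setminus F_k=[0,g(b_k))\setminus F'_k .$$

So every candidate receives the same answer in both runs, and $M$ has the same limit on two different targets. ∎

### 4.3 Infinite Memory Synthesis

With infinite memory, neither the choice of counterexample nor the kind of candidate matters.

**Theorem 4.10.** *Let $(H_h)$ be an indexing of $\mathcal L$, and let $f$ be a bound. The following are equivalent.*

1. *A proper learner identifies $\mathcal L$ with $(f,\mathrm{arb})$.*
2. *A crafted learner identifies $\mathcal L$ with $(f,\min)$.*
3. *There are uniformly computably enumerable finite sets $\Theta_h\subseteq H_h$ with this property: whenever $L\in\mathcal L$ and $\Theta_h\subseteq L\subsetneq H_h$, there are $z\in H_h\setminus L$ and $m\in L$ with $z<f(m)$.*

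**Proof.** Clearly 1 implies 2.

*3 implies 1.* In round $t$, propose the least $h\le t$ satisfying two conditions: $H_h$ is consistent with all examples and counterexamples so far, and every element enumerated into $\Theta_h$ within $t$ steps has been read. Propose index $0$ if there is no such $h$.

The least index of the target $L$ eventually always qualifies. A smaller index $h$ is eventually excluded unless $\Theta_h\subseteq L\subsetneq H_h$. In that case, once the example $m$ from statement 3 has been read, the next proposal of $H_h$ is refuted.

*2 implies 3.* For any $m_0$, let $S_h(m_0)$ consist of $H_h\cap[0,m_0)$ and the least element of $H_h\cap[m_0,\infty)$, if there is one. If $f(m_0)=\infty$ for some $m_0$, take $\Theta_h=S_h(m_0)$. Any $L$ with $\Theta_h\subseteq L\subsetneq H_h$ then has an element that is at least $m_0$, as required.

Otherwise $f$ is finite-valued, and the learner's runs for the target $H_h$ are computable. Consider finite sequences $\sigma$ over $H_h\cup\{\bot\}$ without repeated examples. Let $\kappa(\sigma)$ be the candidate index when the learner has read $\sigma$ and is next in a reading state.

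Start with the empty sequence. In phase $t$, search for an extension that changes $\kappa$, and then append the missing elements of $H_h\cap[0,t]$. If every search succeeded, the learner would diverge on a transcript for $H_h$. So the process produces a last sequence $\sigma$. No extension of $\sigma$ changes $\kappa$, and hence $\kappa(\sigma)$ names $H_h$. Let $\Theta_h$ be the set of examples in $\sigma$, enumerated as the process runs.

Suppose some $L$ violates statement 3. On a transcript for $L$ that extends $\sigma$, all answers agree with those for the target $H_h$. The learner then proposes $H_h$ infinitely often, which is a contradiction. ∎

Write $\mathtt{INF}(f)$ for the class of families described by Theorem 4.10.

**Corollary 4.11.** *The inclusion $\mathtt{INF}(f)\subseteq\mathtt{INF}(g)$ holds if and only if $f$ is capped or $f\preceq g$.*

**Proof.** Necessity is Lemma 4.6. For sufficiency, add $S_h(m_0)$ to each $\Theta_h$, for a large $m_0$.

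If $\sup f\le m_0$, no $L\in\mathcal L$ now satisfies $\Theta_h\subseteq L\subsetneq H_h$, because its witness $z$ would lie in $\Theta_h$. So statement 3 holds for every bound.

If $f\preceq g$, every such $L$ has an element that is at least $m_0$. We may therefore take its witness $m$ to be at least $m_0$. Then $z\in W_f(m)\subseteq W_g(m)$. ∎

### 4.4 The Four Original Variants

The table specializes our results to the finite-memory classes of [9]. Theorem numbers in the second column refer to the arXiv version of that paper.

| Classes | Stated in [9] | Proper candidates | Crafted candidates |
|---|---|---|---|
| $\mathtt{cegis}$, $\mathtt{mincegis}$ | $=$ (Thm. 5.1) | $\subsetneq$ | $=$ |
| $\mathtt{cbcegis}$, $\mathtt{cegis}$ | $\subsetneq$ (Thm. 5.2) | incomparable | $\subsetneq$ |
| $\mathtt{pbcegis}$, $\mathtt{cegis}$ | incomparable (Thm. 5.3) | incomparable | $\subsetneq$ |
| $\mathtt{cbcegis}$, $\mathtt{pbcegis}$ | incomparable (Thm. 5.6) | incomparable | $\subsetneq$ |

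To separate a class from the whole union $\mathtt{cbcegis}$, use Lemma 4.6 with $g=0$ and the equality $\mathtt{INF}(B)=\mathtt{INF}(0)$. Every non-inclusion in the proper column is witnessed by a strict learner. The inclusions into $\mathtt{cegis}$ in the crafted column are essentially due to [4].

Thus, in the model of Section 3, the first two statements of [9] require crafted candidates, and the last two require proper candidates.

For infinite memory, Corollary 4.11 gives

$$\mathtt{CBCEGIS}\subsetneq\mathtt{PBCEGIS}\subsetneq\mathtt{CEGIS}=\mathtt{MINCEGIS}.$$

The first two classes are stated to be incomparable in [9]. The family offered there for $\mathtt{CBCEGIS}\not\subseteq\mathtt{PBCEGIS}$ consists of intervals $[0,i]$. It can be identified without a verifier by proposing $[0,m]$ for the largest example $m$.

## 5 Conclusion

We have determined how the power of CEGIS on indexed families depends on the search bound of the verifier. With infinite memory, a deeper search never loses power. With finite memory and crafted candidates, enlarging an uncapped bound is safe exactly when the new bound looks ahead. With finite memory and proper candidates, no uncapped bound dominates an essentially different one. Several questions remain open.

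- Language Family 1 is built by diagonalization. How much of the independence survives for families with a decidable inclusion problem, such as families of regular languages given by automata?
- When $I\neq J$, our learners for arbitrary counterexamples need not be strict. Which of these mixed patterns can strict learners realize?
- The simulation in Lemma 4.8 recovers entire views. How few verifier calls suffice for it?
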